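\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Information Filters in Cheap Talk:\\ Polynomial for Three Actions, NP-Hard to Approximate for Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Geffner and Tennenholtz showed how to garble the information of a cheap talk sender optimally when the receiver has two actions, and asked whether this can be done with three or more. We prove that, with one sender and three actions, the optimal filter for either player can be computed exactly in polynomial time and needs at most nine signals. Unless $\mathrm{P}=\mathrm{NP}$, this does not extend to every fixed number of actions when there are as many messages as states. With five actions, the sender's optimal utility is NP-hard to compute, even for games whose best unfiltered equilibrium is given by a linear program. With six actions and utilities in $[-1,1]$, it is NP-hard to tell whether some filter has an exact equilibrium worth at least $1/3$ to both players, or every filter leaves both with almost nothing.
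\end{abstract}

\section{Introduction}

A driver takes his car to a mechanic. The engine is equally likely to be fine (\textbf{F}), worn (\textbf{W}) or broken (\textbf{B}). After hearing the mechanic's opinion, the driver can repair it, replace it, or do nothing. Doing nothing is worth $0$ to both. The other utilities, with the mechanic's listed first, are these.
\[
\begin{array}{|c||c|c|}
\hline
\text{State} & \text{Repair} & \text{Replace}\\ \hline\hline
\textbf{F} & (1,-2) & (4,-1)\\ \hline
\textbf{W} & (2,1) & (4,-2)\\ \hline
\textbf{B} & (3,-2) & (4,1)\\ \hline
\end{array}
\]
A mechanic who knows the state gets no work in equilibrium. Indeed, no belief makes both jobs acceptable to the driver. If he ever orders a replacement, she must be willing to ask for one in state \textbf{B}. She then strictly prefers to ask for one in \textbf{F} and \textbf{W}, which makes it a bad purchase. If he orders only repairs, she always asks for a repair, with the same result.

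Now let the mechanic learn only whether the engine is worn. Let the driver repair it if she says that it is, and otherwise toss a fair coin between replacing it and doing nothing. Whatever she has observed, both reports are worth $2$ to her. Truthful reporting is thus an equilibrium, and it gives her $2$ and the driver $1/3$. The coin cannot be dispensed with. The mechanic ranks the actions in the same order in every state, so she would always induce the same action from a driver who does not randomize.

Arieli, Geffner and Tennenholtz~\cite{AGT} call such a garbling of the sender's information a \emph{filter}. Their main theorem finds the best filter for either player in time $O(k\log k)$, for $k$ states and two actions, and they leave the case of three or more actions open. The example shows what changes. A signal must now recommend a lottery over actions, so the incentive constraints are bilinear and the number of actions no longer bounds the number of signals in any obvious way.

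We show that nine signals suffice for three actions, and derive a polynomial-time algorithm. For five actions and as many messages as states, the sender's best filter may need more than $3k/4$ signals, and its value is NP-hard to compute. A sixth action makes the value NP-hard to approximate, for both players. We do not settle the case of four actions, nor that of five actions for the receiver.

\subsection{Related Literature}

Cheap talk goes back to Crawford and Sobel~\cite{CS}, and Ivanov~\cite{Iv} studied the design of the sender's information in their uniform-quadratic model. Apart from~\cite{AGT}, the closest work is by Lyu and Suen~\cite{LS}, who give an algorithm for the sender's optimal experiment with two states and finitely many actions. They use the reduction to truthful equilibria that we restate as Lemma~\ref{lem:direct}. The idea that randomization by the receiver creates credibility, on which our example rests, appears there and in Lipnowski and Ravid~\cite{LR}. In Bayesian persuasion~\cite{KG}, where the sender commits to her messages, one signal per action is enough.

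Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} proved that the best equilibrium for a fully informed sender is NP-hard to approximate when the numbers of states and actions both grow. Their problem is to select an equilibrium for given information. In our five-action games that task is a linear program, and the difficulty lies in choosing the information. Cai, Li and Wu~\cite{CLW} reduce \textsc{Partition}, as we do, to a different design problem, in which a seller chooses both an auction and the bidders' signals. Our algorithm borrows the enumeration of vertices of Minkowski sums and partition polytopes in fixed dimension~\cite{GS,HOR}.

Section~\ref{sec:def} sets up the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:three}, \ref{sec:five} and~\ref{sec:six} contain the proofs, and Section~\ref{sec:end} lists what remains open.

\section{Basic Definitions}\label{sec:def}

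\subsection{Filtered Information Transmission Games}

We use the model of~\cite{AGT}. A game $\Gamma=(A,\Omega,p,M,u)$ between a sender $s$ and a receiver $r$ has finite sets $A$ of actions, $\Omega$ of states and $M$ of messages, a full-support prior $p$, and utilities $u(i,\omega,a)$ for $i\in\{s,r\}$. We extend $u$ linearly to lotteries in $\Delta(A)$ and write $k=|\Omega|$. All data are rational numbers written in binary.

A filter is a commonly known map $X:\Omega\to\Delta(\{0,1\}^*)$. In the game $\Gamma(X)$ the state $\omega$ is drawn from $p$, and the sender observes only a signal drawn from $X(\omega)$. She sends a message, and the receiver, who sees only the message, picks an action. Both may randomize. Let $\OPT_i$ be the largest expected utility of player $i$ over all filters $X$ and all Nash equilibria of $\Gamma(X)$. A filter attaining $\OPT_s$ is \emph{sender-optimal}, and one attaining $\OPT_r$ is \emph{receiver-optimal}.

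\subsection{Schemes}

A \emph{scheme} consists of finitely many signals $m$, a joint distribution $q(\omega,m)$ whose marginal on $\Omega$ is $p$, and a lottery $\gamma_m\in\Delta(A)$ for each signal. We say that $\omega$ \emph{sends} $m$ if $q(\omega,m)>0$, and we discard signals that no state sends. Put $U_i(m,\gamma)=\sum_\omega q(\omega,m)u(i,\omega,\gamma)$. The scheme is \emph{valid} if every signal $m$ satisfies
\begin{align}
U_s(m,\gamma_m)&\ge U_s(m,\gamma_{m'}) &&\text{for all signals } m', \tag{S}\\
U_r(m,\gamma_m)&\ge U_r(m,a) &&\text{for all } a\in A. \tag{R}
\end{align}

\begin{lemma}\label{lem:direct}
A distribution on $\Omega\times A$ arises from an equilibrium of some $\Gamma(X)$ if and only if it arises from a valid scheme with at most $|M|$ signals.
\end{lemma}

\begin{proof}
Given an equilibrium, let $q$ be the joint distribution of state and message, and let $\gamma_m$ be the receiver's response to $m$. Then (R) holds because he best responds, and (S) holds because the sender could replace every use of $m$ by $m'$. Conversely, given a valid scheme, let the filter output its signal and let the sender report it. The receiver answers $m$ with $\gamma_m$, and treats each unused message as some fixed used one. This is an equilibrium by (S) and (R).
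\end{proof}

In particular, both optima are attained, by compactness.

\subsection{Veto Games}

In a \emph{veto game}, each state has a set of \emph{acceptable} actions, and one action, called $0$, is acceptable in every state. The receiver gets $0$ from an acceptable action and $-1$ from any other. Thus (R) says that $\gamma_m$ uses only actions that are acceptable in all states sending $m$.

\section{Main Results}\label{sec:results}

Our first result extends polynomial-time solvability from two actions to three, for any message set.

\begin{theorem}\label{thm:three}
For games with $|A|=3$, a receiver-optimal (resp., sender-optimal) filter with at most nine signals, together with an equilibrium attaining the optimum, can be computed in polynomial time. The probabilities are output exactly, as real algebraic numbers of bounded degree.
\end{theorem}

With five actions there is no constant bound on the number of signals, and the sender's problem is hard.

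\begin{theorem}\label{thm:five}
For veto games with $|A|=5$ and $|M|=k$, it is NP-hard to decide whether $\OPT_s$ is at least a given rational number. Moreover, there are such games with arbitrarily large $k$ in which every sender-optimal filter uses more than $3k/4$ signals.
\end{theorem}

With six actions, neither player's optimum can be approximated.

\begin{theorem}\label{thm:six}
Fix a rational $\varepsilon\in(0,1/3)$. For games with $|A|=6$, $|M|=k$ and utilities in $[-1,1]$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(a)] some filter has an equilibrium that gives both players at least $1/3$;
\item[(b)] $\OPT_r=0$ and $\OPT_s\le\varepsilon$.
\end{itemize}
\end{theorem}

Both hardness results carry over to any larger number of actions, by duplicating an action.

\section{Proof of Theorem~\ref{thm:three}}\label{sec:three}

The theorem follows from Lemma~\ref{lem:direct} and the next two propositions, the second applied with $m_0=\min\{9,|M|\}$.

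\begin{proposition}\label{prop:nine}
If $|A|=3$, every valid scheme can be turned into a valid scheme with at most nine signals, without increasing the number of signals or lowering either player's utility.
\end{proposition}

\begin{proposition}\label{prop:fixed}
Fix $|A|$ and $m_0$. A valid scheme that is best for a given player among those with at most $m_0$ signals can be computed in polynomial time, with algebraic entries of bounded degree.
\end{proposition}

\subsection{Bounding the Number of Signals}

\begin{proof}[Proof of Proposition~\ref{prop:nine}]
Suppose that $\gamma_m$ is a convex combination of the lotteries of other signals, and that $\gamma_{m'}$ has a positive coefficient in it. By (S) and (R), $U_i(m,\gamma_{m'})=U_i(m,\gamma_m)$ for both players. Merging $m$ into $m'$ therefore preserves validity and both utilities. Repeat this as long as possible, and call the result \emph{reduced}. The lotteries of a reduced scheme are distinct, and at most two lie on any side of the triangle $\Delta(A)$. So at most six signals have their lottery on the boundary. Call these signals \emph{outer} and the others \emph{inner}, and let
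\[
Q=\{\gamma\in\Delta(A): U_s(m,\gamma)\le U_s(m,\gamma_m)\text{ for every outer } m\}.
\]
By (S), the polytope $Q$ contains all lotteries of the scheme.

Replace the lottery of each inner signal $m$ by a vertex of $Q$ that maximizes $U_s(m,\cdot)$. The receiver is indifferent among all three actions at an inner signal, so (R) and his utility are unaffected. Every lottery now maximizes the sender's utility at its signal over $Q$. Hence (S) holds and her utility has not dropped. Reduce the scheme once more. At most six lotteries are on the boundary, and the others are vertices of $Q$ in the interior of the triangle.

Each interior vertex lies on at least two of the at most six lines defined by the nontrivial outer constraints. Such a line meets the triangle in a segment, one endpoint of which is the outer lottery $\gamma_m\in Q$. The intersection of the line with $Q$ thus has $\gamma_m$ as an endpoint, and contains at most one interior vertex. So there are at most three interior vertices.
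\end{proof}

\subsection{A Polynomial-Time Algorithm}

We need two standard facts. First, in fixed dimension, a point in each full-dimensional cell of an arrangement of rational hyperplanes can be computed in polynomial time~\cite{EOS}. Second, fix the number of variables, the number of constraints and the degree. Given a compact set defined by weak polynomial inequalities over $\mathbb{Q}$, one can then test it for emptiness and maximize a polynomial over it in polynomial time. The output consists of algebraic numbers of bounded degree, which can be compared in polynomial time~\cite{BPR}.

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Use exactly $m_0$ signals, allowing some to have probability zero. This is harmless, since such a signal can copy another's lottery. The constraints and the utilities depend on $q$ only through
\[
z(q)=(U_i(m,a))_{m,i,a}\in\R^d,\qquad d=2m_0|A|.
\]
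Let $u_\omega\in\R^{2|A|}$ list all utilities in state $\omega$. The possible values of $z(q)$ form a polytope. A linear functional $\lambda=(\lambda_m)_m$ is maximized on it by letting each $\omega$ send a signal $m$ with the largest $\ip{\lambda_m}{u_\omega}$. This choice depends only on the position of $\lambda$ relative to the at most $km_0^2$ hyperplanes $\ip{\lambda_m-\lambda_{m'}}{u_\omega}=0$, where $m\ne m'$ and $u_\omega\neq0$. Each vertex is the unique maximizer of an open set of functionals. By taking one $\lambda$ from each cell, we thus get a polynomially long list of distributions $q$ whose images include all vertices.

By Carath\'eodory's theorem, every point of the polytope is the image of a mixture of $d+1$ members of the list. For each $(d+1)$-tuple, maximize the player's utility over the mixing weights and the $m_0$ lotteries, subject to (S) and (R). This problem has a compact feasible set, degree two, and a fixed number of variables and constraints. Output the best solution found.
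\end{proof}

\section{Proof of Theorem~\ref{thm:five}}\label{sec:five}

We reduce from the NP-complete problem \textsc{Partition}~\cite{Ka}: given positive integers $c_1,\dots,c_n$, is there $\xi\in\{-1,1\}^n$ with $\sum_ic_i\xi_i=0$?

The game has three kinds of states. \emph{Chain} states have rapidly decreasing probabilities, and the incentive constraint of each limits the lotteries available to later ones. \emph{Switch} $i$ can be pooled with either of two chain states, and a number $\xi_i\in[-1,1]$ records how the filter divides it. \emph{Probe} $i$ rewards the sender for a large $|\xi_i|$, while the last chain state penalizes her for a large $|\sum_ic_i\xi_i|$. The main step, Lemma~\ref{lem:upper}, shows that no other way of pooling states does better.

\subsection{Actions and Payoff Vectors}

Let $N=6n+5$ and $K=100N^2$. For each integer $j$, define
\[
b_j=(K-j^2,\,j),\qquad a_j=\tfrac12(b_{j-1}+b_{j-3}),\qquad
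v_j=\begin{cases}(a_j,b_j)& j\text{ odd},\\ (b_j,a_j)& j\text{ even}.\end{cases}
\]
Since $N\ge11$, we have
\begin{equation}\label{eq:range}
0.98K\le\ip{b_j}{(1,t)}\le1.01K\qquad\text{for } -2\le j\le N+1\text{ and } -2\le t\le2N.
\end{equation}

We represent the actions by affinely independent points of $\R^2\times\R^2$. Action $0$ is the origin. Actions $1$ and $2$ are $(\alpha,0)$ with $\alpha=(1,t)/K$, for $t=-2$ and $t=2N$ respectively. Actions $3$ and $4$ are $(0,\beta)$ with $\beta=(1,t)/\ip{b_N}{(1,t)}$, for $t=0$ and $t=2N$. Lotteries are then the points of
\[
\Delta=\{(\alpha,\beta): -2\alpha_1\le\alpha_2\le2N\alpha_1,\ \ 0\le\beta_2\le2N\beta_1,\ \ \ip{b_0}{\alpha}+\ip{b_N}{\beta}\le1\}.
\]
By~\eqref{eq:range}, each of $v_1,\dots,v_{N+1}$ has inner product in $[0.97,1.03]$ with each nonzero action.

Let $E_j$ be the plane $\{\beta=0\}$ for odd $j$ and $\{\alpha=0\}$ for even $j$, and let $F_j=\Delta\cap E_j$. The inequalities defining $\Delta$ give
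\begin{equation}\label{eq:ends}
\begin{aligned}
&\ip{v_{-2}}{\gamma}\le\ip{v_0}{\gamma}\le1 &&\text{on }F_1,\\
&\ip{v_{-1}}{\gamma}\le\ip{v_1}{\gamma}\ \text{ and }\ \ip{v_N}{\gamma}\le1 &&\text{on }F_2.
\end{aligned}
\end{equation}
For $1\le j\le N+1$ and $\gamma\in E_j$, we call $\ip{v_{j-1}}{\gamma}$ and $\ip{v_{j-3}}{\gamma}$ the \emph{$j$-coordinates} of $\gamma$. They are the inner products of $b_{j-1}$ and $b_{j-3}$ with the unconstrained half of $\gamma$, so their average is $\ip{v_j}{\gamma}$. They determine $\gamma$, because $\det(b_l,b_{l'})=(l'-l)(K+ll')$. By Cramer's rule, each of $b_{-2},\dots,b_{N+1}$ is a combination of $b_{j-1}$ and $b_{j-3}$ with coefficients in $[-N,N]$. Hence, if the $j$-coordinates of $\gamma,\gamma'\in E_j$ differ by at most $t$, then
\begin{equation}\label{eq:lip}
|\ip{v_l}{\gamma-\gamma'}|\le2Nt\qquad\text{for }1\le l\le N+1.
\end{equation}

\begin{lemma}\label{lem:chain}
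For $1\le j\le N+1$, let $\gamma_j^*\in E_j$ have both $j$-coordinates equal to $1$.
\begin{itemize}
\item[(a)] $\ip{v_l}{\gamma_j^*}$ equals $1$ for $l\in\{j,j-1,j-3\}$, and is at most $1-3/K$ for all other $l$.
\item[(b)] $\gamma_j^*\in F_j$. For $4\le j\le N$ it lies on no side of this triangle, and for $j=N+1$ it lies only on the side $\ip{v_N}{\gamma}=1$.
\end{itemize}
\end{lemma}

\begin{proof}
The nonzero half of $\gamma_j^*$ is $(1,2j-4)/Z$, where $Z=K+(j-1)(j-3)\le1.01K$. Expanding,
\[
Z\,(1-\ip{v_l}{\gamma_j^*})=\begin{cases}(l-j)^2& l-j\text{ even},\\ (l-j+1)(l-j+3)& l-j\text{ odd}.\end{cases}
\]
This gives (a). Part (b) follows from the slope $2j-4$ and the cases $l=0$ and $l=N$.
\end{proof}

For $1\le i\le n$, call $x_i=6i-1$ and $y_i=6i+1$ the \emph{hosts} of switch $i$, and put
\[
f_i=(b_{x_i-1},0),\qquad g_i=\tfrac13(v_{y_i}+v_{y_i+1}+v_{y_i+2}).
\]
As a linear functional, $f_i$ vanishes on $E_2$ and agrees with $v_{x_i-1}$ on $E_1$, where it is both an $x_i$-coordinate and a $y_i$-coordinate. On all of $\Delta$ we have $0\le\ip{f_i}{\gamma}\le\ip{v_{x_i-1}}{\gamma}$.

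\begin{lemma}\label{lem:probe}
Any four consecutive vectors among $v_1,\dots,v_{N+1}$ are linearly independent. Moreover, for each $i$ there are interior points $\gamma_i^-,\gamma_i^+$ of $\Delta$ such that, with $y=y_i$:
\begin{itemize}
\item[(a)] $\ip{v_l}{\gamma_i^\pm}\le1$ for all $l$. Equality holds at $\gamma_i^-$ exactly for $y-1\le l\le y+2$, and at $\gamma_i^+$ exactly for $y\le l\le y+3$.
\item[(b)] The numbers $\phi_i^\pm=\ip{f_i}{\gamma_i^\pm}$ satisfy $0<\phi_i^+<\phi_i^-<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Both halves of $v_{l-1}+2v_l+v_{l+1}$ equal $4(K-2-(l-1)^2,\,l-1)$, and these vectors are independent for two consecutive $l$. So the span of four consecutive $v_l$ contains the diagonal $\{\alpha=\beta\}$. The two halves of $v_l$ differ by $\pm(5-4l,2)$, and these vectors are also independent for two consecutive $l$. The span is therefore $\R^4$.

Define $\gamma_i^\pm$ by
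\[
\gamma=\frac1Z\bigl(\theta,\,2\theta\lambda,\,1-\theta,\,2(1-\theta)\lambda'\bigr),\qquad Z=K+\theta\lambda^2+(1-\theta)\lambda'^2-\frac{109}{48},
\]
where $(\theta,\lambda,\lambda')$ is $(\frac34,\,y-\frac7{12},\,y-\frac14)$ for $\gamma_i^-$ and $(\frac14,\,y+\frac34,\,y+\frac5{12})$ for $\gamma_i^+$. We have
\[
\ip{b_l}{(1,2\lambda)}=K+\lambda^2-(l-\lambda)^2,\qquad \ip{a_l}{(1,2\lambda)}=K+\lambda^2-1-(l-2-\lambda)^2 .
\]
Substituting, and writing $\nu=l-y$, we obtain
\[
Z\,(1-\ip{v_l}{\gamma})=\begin{cases}
\nu(\nu-2)&\nu\text{ even},\\
(\nu+1)(\nu-1)&\nu\text{ odd and }\gamma=\gamma_i^-,\\
(\nu-1)(\nu-3)&\nu\text{ odd and }\gamma=\gamma_i^+.
\end{cases}
\]
This proves (a). Both points are interior, since $\lambda,\lambda'\in[3,N-3]$ and
\[
Z\,(1-\ip{b_0}{\alpha}-\ip{b_N}{\beta})=\theta\lambda^2+(1-\theta)(N-\lambda')^2-\tfrac{109}{48}>0.
\]
Finally, $K\le Z\le1.01K$, so~\eqref{eq:range} gives $0.97\,\theta\le\ip{f_i}{\gamma}\le1.01\,\theta$. This proves (b).
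\end{proof}

\subsection{The Game}

Each state $\omega$ has a weight $w_\omega$ and a payoff vector $d_\omega$. The prior is proportional to the weights, and the sender gets $\ip{d_\omega}{\gamma}$ from the lottery $\gamma$. Throughout this section we use weights in place of probabilities, which multiplies all expected utilities by the total weight. There are $k=N+1+2n\le2N$ states.
\[
\begin{array}{|l||c|c|c|}
\hline
\text{State}&\text{Weight}&\text{Payoff vector}&\text{Acceptable lotteries}\\ \hline\hline
\text{chain state } j\in\{1,\dots,N+1\},\text{ not a host}&w_j&v_j&F_j\\ \hline
\text{chain state } j\in\{x_i,y_i\}&w_j&v_j-(\eta_i/w_j)f_i&F_j=F_1\\ \hline
\text{switch } i&2\eta_i&f_i&F_1\\ \hline
\text{probe } i&1&g_i&\Delta\\ \hline
\end{array}
\]

It remains to choose $w_j$ and $\eta_i$. Let $G_t=0$ for $t<0$, $G_0=1$, and $G_t=\frac12(G_{t-1}+G_{t-3})$ for $t>0$. Then $G_1=\frac12$, and $\frac14\le G_t\le1$ for all $t\ge0$. Put
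\[
\delta=\frac1{8NK},\qquad R=\frac{512N}{\delta},\qquad \phi_i=\frac{\phi_i^-+\phi_i^+}2,\qquad w_{N+2}=1 .
\]
For $l=N+1,N,\dots,1$, let $w_l=Rw_{l+1}$ if $l$ is not a host. If $l$ is a host, let $w_l=RL_l$, where
\begin{align*}
L_l={}&\sum_{j=l+1}^Nw_jG_{j-l}+w_{N+1}\Bigl(\frac{G_{N-l}}4+\frac{G_{N-2-l}}2\Bigr)\\
&+\frac13\sum_{i=1}^n\bigl(G_{y_i-l}+G_{y_i+1-l}+G_{y_i+2-l}-\phi_i\mathbf 1[l=y_i]\bigr).
\end{align*}
This choice will cancel the linear terms in Lemma~\ref{lem:expand}. Since $\phi_i<G_0$, we have $L_l\ge w_{l+1}/2$, so
\begin{equation}\label{eq:decay}
w_l\ge(R/2)\,w_{l+1}\qquad\text{for }1\le l\le N+1.
\end{equation}
In particular, $\rho_i=G_{N-y_i}/w_{y_i}-G_{N-x_i}/w_{x_i}$ is positive. Let $\eta_i=\eta c_i/\rho_i$, where $\eta>0$ is small.

The weights come from a linear recurrence, so all numbers chosen before $\eta$ have polynomial bit length. Below, the constants in $O(\cdot)$ do not depend on $\eta$ or $\xi$. They arise from these numbers through $N+1$ steps of a linear recurrence and through linear systems of order at most four, so they are at most exponential in a fixed polynomial of the input length. Every requirement that $\eta$ be small is therefore met by $\eta=2^{-P}$, for a suitable fixed polynomial $P$ of the input length. We require first that $2\eta_i\le1$ for all $i$. All sender payoffs on $\Delta$ then lie in $[0,2]$.

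\subsection{The Intended Schemes}

Fix $\xi\in[-1,1]^n$. Put $\tau_{y_i}=\eta_i\xi_i/w_{y_i}$ and $\tau_{x_i}=-\eta_i\xi_i/w_{x_i}$. Let $h_j=1$ for $j\le0$, and define
\[
v_j^\xi=v_j+\tau_jf_i,\qquad h_j=\tfrac12(h_{j-1}+h_{j-3})+\tau_jh_{x_i-1}\qquad(1\le j\le N).
\]
Here $i$ is the switch hosted by $j$, and the terms with $\tau_j$ are absent if $j$ is not a host. For the last chain state, let $v_{N+1}^\xi=v_{N+1}$ and $h_{N+1}=\frac12(\min\{1,h_N\}+h_{N-2})$. Finally, let
\begin{align*}
Q^\xi&=\{\gamma\in\Delta:\ip{v_j^\xi}{\gamma}\le h_j\text{ for }1\le j\le N+1\},\\
V(\xi)&=\sum_{j=1}^{N+1}w_jh_j+\sum_{i=1}^n\max_{\gamma\in Q^\xi}\ip{g_i}{\gamma}.
\end{align*}

The scheme $S^\xi$ is as follows. Chain state $j$ sends signal $j$. Switch $i$ sends weight $(1+\xi_i)\eta_i$ to signal $y_i$ and weight $(1-\xi_i)\eta_i$ to signal $x_i$. The lottery of signal $j$ is the point $\gamma_j^\xi\in E_j$ with $j$-coordinates $h_{j-1}$ and $h_{j-3}$, except that $\min\{1,h_N\}$ replaces $h_N$ when $j=N+1$. Probe $i$ sends a signal of its own, whose lottery maximizes $\ip{g_i}{\cdot}$ over $Q^\xi$.

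\begin{lemma}\label{lem:lower}
The scheme $S^\xi$ is valid and gives the sender $V(\xi)$.
\end{lemma}

\begin{proof}
We have $h_j=1+O(\eta)$, so $\gamma_j^\xi=\gamma_j^*+O(\eta)$. Moreover, $\gamma_j^\xi=\gamma_j^*$ for $j\le3$, and $\ip{v_N}{\gamma_{N+1}^\xi}\le1$. Lemma~\ref{lem:chain}(b) now gives $\gamma_j^\xi\in F_j$, so (R) holds.

By construction, $\ip{v_j^\xi}{\gamma_j^\xi}=h_j$. For positive $l\in\{j-1,j-3\}$, the functionals $v_l^\xi$ and $v_l$ agree on $E_j$, because hosts are odd and $f_i$ vanishes on $E_2$. So $\gamma_j^\xi$ satisfies these constraints of $Q^\xi$ too. It satisfies the remaining ones by Lemma~\ref{lem:chain}(a), as $\eta$ is small.

The weighted sum of the payoff vectors at signal $j$ is $w_jv_j^\xi$. Thus every lottery of the scheme lies in $Q^\xi$ and maximizes the sender's utility at its signal over $Q^\xi$. This gives (S) and the value $V(\xi)$.
\end{proof}

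Let $V_0=n+\sum_{j=1}^{N+1}w_j$, and define the positive numbers
\[
\kappa_0=\frac{w_{N+1}}4,\qquad \kappa_i=\frac{c_i(\phi_i^--\phi_i^+)}{6\rho_iw_{y_i}}\quad(1\le i\le n).
\]

\begin{lemma}\label{lem:expand}
In $S^\xi$, the lottery of probe $i$ is within $O(\eta)$ of the segment $[\gamma_i^-,\gamma_i^+]$. Moreover,
\[
V(\xi)=V_0+\eta\Bigl(\sum_{i=1}^n\kappa_i|\xi_i|-\kappa_0\Bigl|\sum_{i=1}^nc_i\xi_i\Bigr|\Bigr)+O(\eta^2).
\]
\end{lemma}

\begin{proof}
Fix $i$ and write $y=y_i$. Adding constraints $y$, $y+1$ and $y+2$ shows that every $\gamma\in Q^\xi$ satisfies
\begin{equation}\label{eq:sum3}
3\ip{g_i}{\gamma}\le h_y+h_{y+1}+h_{y+2}-\tau_y\ip{f_i}{\gamma}.
\end{equation}
For either sign, take the four indices that give equality in Lemma~\ref{lem:probe}(a), and solve the corresponding constraints of $Q^\xi$ as equations. By linear independence, the solution is $\gamma_i^\pm+O(\eta)$. It lies in $Q^\xi$, since all other constraints are strict at $\gamma_i^\pm$, and it gives equality in~\eqref{eq:sum3}.

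A maximizer $\gamma$ therefore has $\ip{g_i}{\gamma}\ge1-O(\eta)$. All slacks $1-\ip{v_l}{\gamma}$ with $1\le l\le N+1$ are at least $-O(\eta)$, so those for $l=y,y+1,y+2$ are $O(\eta)$ in absolute value. By linear independence, $\gamma$ is within $O(\eta)$ of the line through $\gamma_i^-$ and $\gamma_i^+$. On that line, the slacks for $l=y-1$ and $l=y+3$ are nonconstant, and both are nonnegative exactly on the segment. So $\gamma$ is within $O(\eta)$ of the segment. Combining this with~\eqref{eq:sum3} and the two solutions above,
\begin{equation}\label{eq:probe}
3\max_{Q^\xi}\ip{g_i}{\cdot}=h_y+h_{y+1}+h_{y+2}-\phi_i\tau_y+\tfrac12(\phi_i^--\phi_i^+)|\tau_y|+O(\eta^2).
\end{equation}

In the following sums, $l$ ranges over the hosts. The recurrence gives
\[
h_j=1+\sum_lG_{j-l}\tau_l+O(\eta^2)\qquad\text{for }j\le N.
\]
Let $D=\sum_lG_{N-l}\tau_l$. Then $D=\sum_i\rho_i\eta_i\xi_i=\eta\sum_ic_i\xi_i$, and
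\[
h_{N+1}=1+\tfrac14(D-|D|)+\tfrac12\sum_lG_{N-2-l}\tau_l+O(\eta^2).
\]
Substitute these formulas and~\eqref{eq:probe} into $V(\xi)$. The terms with absolute values are those in the statement. By the definition of $L_l$, the terms linear in $\tau$ add up to
\[
\sum_l(w_l+L_l)\tau_l=(1+1/R)\sum_lw_l\tau_l .
\]
This is zero, because $w_{x_i}\tau_{x_i}+w_{y_i}\tau_{y_i}=0$ for each $i$.
\end{proof}

\subsection{No Other Scheme Does Better}

The next lemma assumes slightly less than validity. Section~\ref{sec:six} needs this extra generality.

\begin{lemma}\label{lem:upper}
Let a scheme, with any number of signals, satisfy (R) everywhere and satisfy (S) at every signal whose lottery is not the pure action $0$. Then it gives the sender at most $\max_\xi V(\xi)$. If equality holds, no two chain states send a common signal.
\end{lemma}

\begin{proof}
We measure how much weight is sent to unintended signals, and show that its direct cost exceeds whatever it gains by relaxing incentive constraints.

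\medskip\noindent\textbf{Step 1: Labels.}
Give a signal the \emph{label} $j\in\{1,\dots,N+1\}$ if its lottery $\gamma$ lies in $F_j$ and both its $j$-coordinates are within $2\delta$ of $1$. In that case~\eqref{eq:lip} gives
\begin{equation}\label{eq:close}
|\ip{v_l}{\gamma-\gamma_j^*}|\le\frac1{2K}\qquad\text{for }1\le l\le N+1.
\end{equation}
By Lemma~\ref{lem:chain}(a), a signal has at most one label. Labeled signals satisfy (S). Call weight \emph{misplaced} if it is sent
\begin{itemize}
\item by chain state $j$ to a signal that is not labeled $j$,
\item by switch $i$ to a labeled signal whose label is neither $x_i$ nor $y_i$, or
\item by a probe to a labeled signal.
\end{itemize}
Let $\mu$ be the total misplaced weight. Define $\xi\in[-1,1]^n$ by letting $(1+\xi_i)\eta_i$ be the weight that switch $i$ sends to signals labeled $y_i$.

Let $\pi_\omega$ be the sender's payoff in state $\omega$ under $S^\xi$. For switch $i$ it is $h_{x_i-1}$, at either host. We have $\sum_\omega w_\omega\pi_\omega=V(\xi)$. Since $\eta$ is small, every $\pi_\omega$, every $h_j$ and the $j$-coordinates of every $\gamma_j^\xi$ are within $\delta/6$ of $1$. Finally, let $e_j$ be the least nonnegative number such that
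\[
\ip{v_l^\xi}{\gamma}\le h_l+e_j\qquad\text{for all }1\le l\le j\text{ and all lotteries }\gamma\text{ of the given scheme}.
\]
Thus $0=e_0\le e_1\le\dots\le e_{N+1}$.

\medskip\noindent\textbf{Step 2: Payoffs.}
Let $e(\omega)$ be $e_{j-1}$ for chain state $j$, $e_{x_i-1}$ for switch $i$, and $4e_{N+1}$ for a probe. We claim that, if $\omega$ sends a signal with lottery $\gamma$, then
\begin{align}
\ip{d_\omega}{\gamma}&\le\pi_\omega+e(\omega), \label{eq:any}\\
\ip{d_\omega}{\gamma}&\le\pi_\omega+2e(\omega)-\delta/2\quad\text{if this weight is misplaced}. \label{eq:mis}
\end{align}

For chain state $j$, (R) gives $\gamma\in F_j$. Each $j$-coordinate of $\gamma$ exceeds that of $\gamma_j^\xi$ by at most $e_{j-1}$. This follows from the definition of $e_{j-1}$, together with~\eqref{eq:ends} when $j\in\{1,2,3,N+1\}$. The payoff is a combination of the two coordinates with nonnegative coefficients of sum at most $1$, which proves~\eqref{eq:any}.

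Now suppose that this weight is misplaced, and let $t=\delta/6+e_{j-1}$. Both coordinates are at most $1+t$, and the payoff is at most their average. Either one coordinate is below $1-2\delta$, or one is above $1+2\delta$, in which case $t>2\delta$. In both cases the average is at most $1-\delta+2t$. Since $\pi_\omega\ge1-\delta/6$, this proves~\eqref{eq:mis}.

For switch $i$, every lottery $\gamma$ of the scheme satisfies
\begin{equation}\label{eq:switch}
\ip{f_i}{\gamma}\le\ip{v_{x_i-1}}{\gamma}\le h_{x_i-1}+e_{x_i-1},
\end{equation}
which is~\eqref{eq:any}. For a probe, note that $\gamma/(1+2e_{N+1})\in Q^\xi$, because all $h_j\ge\frac12$. So the payoff is at most $(1+2e_{N+1})\pi_\omega\le\pi_\omega+4e_{N+1}$. Lastly, suppose that a switch or a probe is misplaced at label $j$. Lemma~\ref{lem:chain}(a) gives $\ip{d_\omega}{\gamma_j^*}\le1-1/K$; for a probe this holds because $\{j,j-1,j-3\}$ does not consist of three consecutive integers. By~\eqref{eq:close}, the payoff is at most $1-1/(2K)\le1-\delta$, and~\eqref{eq:mis} follows.

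\medskip\noindent\textbf{Step 3: Bounding $e_j$.}
Fix $j$ and a lottery $\gamma$ of the scheme. Let $q_\omega$ be the weight that $\omega$ sends to signals labeled $j$. Let $H$ consist of chain state $j$ and, if $j$ is a host, its switch. Add up (S) over the signals labeled $j$, with $\gamma$ as the deviation. Using~\eqref{eq:any} for the states in $H$, and the range $[0,2]$ of the payoffs for the others, we get
\[
\sum_{\omega\in H}q_\omega\bigl(\ip{d_\omega}{\gamma}-\pi_\omega-e_{j-1}\bigr)\le2\sum_{\omega\notin H}q_\omega .
\]
All the weight on the right is misplaced. On the left, raise each $q_\omega$ to the weight that $\omega$ sends to signal $j$ in $S^\xi$. By the choice of $\xi$, no $q_\omega$ decreases. For the switch, the bracket is nonpositive by~\eqref{eq:switch}. For the chain state, the bracket is at most $2$, and the added weight is exactly its misplaced weight. Signal $j$ has total weight at most $2w_j$ in $S^\xi$, so
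\[
w_j\bigl(\ip{v_j^\xi}{\gamma}-h_j\bigr)-2w_je_{j-1}\le2\mu .
\]
Hence $e_j\le2e_{j-1}+2\mu/w_j$. By~\eqref{eq:decay} and induction, $e_j\le4\mu/w_j$ for all $j\ge1$.

\medskip\noindent\textbf{Step 4: Summing up.}
Step 3 and~\eqref{eq:decay} give $w_\omega e(\omega)\le32\mu/R$ for each of the at most $2N$ states. By~\eqref{eq:any} and~\eqref{eq:mis}, the sender gets at most
\[
V(\xi)+2\sum_\omega w_\omega e(\omega)-\frac{\delta\mu}2\ \le\ V(\xi)+\frac{128N\mu}{R}-\frac{\delta\mu}2\ =\ V(\xi)-\frac{\delta\mu}4 .
\]
If she gets $\max V$, then $\mu=0$, and each chain state sends only signals with its own label.
\end{proof}

\subsection{Completing the Reduction}\label{sec:finish}

Each $S^\xi$ has fewer than $k$ signals, so Lemmas~\ref{lem:direct}, \ref{lem:lower} and~\ref{lem:upper} give $\OPT_s=\max_\xi V(\xi)$. Let
\[
\kappa=\min\{\kappa_0,\kappa_1/c_1,\dots,\kappa_n/c_n\},\qquad T=V_0+\eta\Bigl(\sum_{i=1}^n\kappa_i-\frac\kappa2\Bigr),
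\]
and take $\eta$ so small that the error term in Lemma~\ref{lem:expand} is less than $\eta\kappa/2$ in absolute value.

If $\xi\in\{-1,1\}^n$ solves the \textsc{Partition} instance, then $V(\xi)>T$. Suppose that there is no solution. Given $\xi\in[-1,1]^n$, let $\zeta\in\{-1,1\}^n$ be a nearest sign vector. Then
\[
\sum_i\kappa_i(1-|\xi_i|)+\kappa_0\Bigl|\sum_ic_i\xi_i\Bigr|
\ \ge\ \kappa\Bigl(\sum_ic_i|\zeta_i-\xi_i|+\Bigl|\sum_ic_i\xi_i\Bigr|\Bigr)
\ \ge\ \kappa\Bigl|\sum_ic_i\zeta_i\Bigr|\ \ge\ \kappa ,
\]
so $V(\xi)<T$. Thus $\OPT_s\ge T$ if and only if the instance is solvable.

By Lemma~\ref{lem:upper}, distinct chain states never lead to the same message in an equilibrium attaining $\OPT_s$. They therefore never share a signal of a sender-optimal filter. Such a filter has at least $N+1=6n+6$ signals, while $k=8n+6$. This proves Theorem~\ref{thm:five}.

\medskip\noindent\textbf{Remark.}
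The hardness comes from the choice of the filter. Fix a rational filter with at most $|M|$ signals in a veto game, for instance full information. In any equilibrium, the distributions of actions conditional on the filter's signals form a valid scheme, and conversely. With $q$ fixed, (S) and (R) are linear in the lotteries, so the sender's best equilibrium is found by linear programming.

\section{Proof of Theorem~\ref{thm:six}}\label{sec:six}

We turn the tiny gap around $T$ into a constant one. Start from the game of Section~\ref{sec:five}, and call its states \emph{old}. Add an action $5$ and three states, called \emph{reward}, \emph{load} and \emph{guard}. Both players want action $5$ in the reward state. The sender also wants it in the load state, which must be pooled with old states to keep her honest. The guard forces action $5$ to be played with probability one or not at all.

The reward has probability $1/3$ and the guard has probability $1/2$. The load gets weight $1$, and shares the remaining $1/6$ with the old states in proportion to the weights. Let $\sigma=\varepsilon/(T+2)$. The utilities are as follows, and every entry not listed is $0$.
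\begin{center}
\begin{tabular}{|l||l|l|}
\hline
State & Sender & Receiver\\ \hline\hline
old state $\omega$ & $\sigma\ip{d_\omega}{a}$ from $a\in\{1,\dots,4\}$ & $-3/4$ from unacceptable $a\le4$; $-1$ from $5$\\ \hline
reward & $1$ from $5$ & $1$ from $2$ and from $5$\\ \hline
load & $\sigma T$ from $5$ & $-1$ from $5$\\ \hline
guard & $-1$ from $1$; $1/(2N+1)$ from $2$ & $-3/4$ from $1,2,3,4$; $-1$ from $5$\\ \hline
\end{tabular}
\end{center}
All utilities lie in $[-1,1]$. Write $\gamma(a)$ for the probability of action $a$. In the guard state, the sender weakly prefers action $0$ to $\gamma$ exactly when
\begin{equation}\label{eq:guard}
\gamma(2)\le(2N+1)\,\gamma(1).
\end{equation}
The theorem follows from the next two lemmas.

\begin{lemma}
If the \textsc{Partition} instance is solvable, some valid scheme with at most $k$ signals gives both players at least $1/3$.
\end{lemma}

\begin{proof}
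Take $S^\xi$ with $V(\xi)\ge T$. Divide the load among its signals in proportion to their contributions to $V(\xi)$. Give the reward its own signal with action $5$, and the guard its own signal with action $0$. Then (R) holds, and both players get at least $1/3$.

We check (S). The load does not affect comparisons between lotteries in $\Delta$. An old signal that contributes $C\ge0$ to $V(\xi)$ gets, in the same units, $0$ from action $0$ and $TC/V(\xi)\le C$ from action $5$. The reward gets its favorite action. For the guard, \eqref{eq:guard} holds for action $5$, and on $\Delta$ it reads $\alpha_2\le(2N-1)\alpha_1$. This is trivial for $\gamma_j^\xi$ with $j$ even. It is strict at $\gamma_j^*$ for odd $j$ and on each segment $[\gamma_i^-,\gamma_i^+]$. The remaining lotteries of $S^\xi$ are within $O(\eta)$ of these points, so they satisfy it too.
\end{proof}

\begin{lemma}
If the \textsc{Partition} instance is not solvable, every valid scheme gives the receiver $0$ and the sender at most $\varepsilon$.
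\end{lemma}

\begin{proof}
We first show that all lotteries satisfy~\eqref{eq:guard}. Summed over the signals $m$ that the guard sends, $U_r(m,2)$ is at most $\frac13-\frac34\cdot\frac12<0$. Pick one of these signals with $U_r(m,2)<0$. The receiver never prefers action $5$ to action $2$, and actions $1$, $3$ and $4$ have negative utility at $m$ because of the guard. So $\gamma_m$ is action $0$, and $U_s(m,\gamma_m)=0$. Outside the guard state the sender's utilities are nonnegative. Hence (S) at $m$ implies~\eqref{eq:guard} for every lottery of the scheme.

The receiver values actions $1$ and $2$ equally in every state but the reward, where he prefers $2$. At a signal sent by the reward he therefore does not play $1$, and by~\eqref{eq:guard} he does not play $2$ either. Call a signal \emph{exclusive} if only the reward sends it. The lottery of an exclusive signal must be action $5$.

At any other signal, action $5$ is strictly worse for the receiver than action $2$, so the lottery lies in $\Delta$. Each action played there gives him at most $0$ in every state sending the signal. Since action $0$ is available, it gives him exactly $0$ in each of these states. So old states receive only acceptable actions, and every signal sent by the guard has action $0$ as its lottery.

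Suppose that there is an exclusive signal. Add up (S) over all nonexclusive signals, with action $5$ as the deviation. The new states contribute nothing to the left side, and the whole load appears on the right. So the old states give the sender at least $T$, in the units of Section~\ref{sec:five}. Now delete the three new states. What remains is a scheme of the five-action game that satisfies (R). It also satisfies (S) wherever the lottery is not action $0$, since the guard sends no such signal and the sender's utility on $\Delta$ is zero in the reward and load states. Lemma~\ref{lem:upper} gives $\max_\xi V(\xi)\ge T$, contradicting Section~\ref{sec:finish}.

So there is no exclusive signal. The receiver gets $0$, and the sender gets at most $2\sigma\le\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:end}

Optimal filters remain computable in polynomial time when a third action is added to the setting of~\cite{AGT}. With as many messages as states, the sender's problem is NP-hard from five actions on, and both players' problems are NP-hard to approximate from six on. By Proposition~\ref{prop:fixed}, these hardness results need a message set that grows with the game.

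Several questions remain. We do not know the complexity for four actions, or for five actions when the objective is the receiver's utility. Our reductions use exact equilibria and exponentially small probabilities, and do not establish strong NP-hardness. Finally, the polynomial in Theorem~\ref{thm:three} has a large degree, and it would be useful to bring it closer to the $O(k\log k)$ bound known for two actions.

\end{document}
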